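# A Short Proof of Horizon-Free Learning for Markov Decision Processes and Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Li & Yang (2023) showed that $\tilde O(S^2A/\epsilon^2+S^9A^3/\epsilon)$ episodes suffice to learn an $\epsilon$-optimal policy in a time-homogeneous Markov decision process (MDP) with $S$ states and $A$ actions, whatever the horizon. Their rewards may be noisy and signed, with a total that is bounded only in expectation. We give a short proof of this guarantee with a simpler algorithm, citing only the inequalities of Bernstein and Ville. The main step is a transfer lemma: a policy that maximizes a finite-horizon hitting probability keeps half of its value when the transition probabilities suffer small relative errors of order $1/S$. Greedy planning in an empirical model is then enough for exploration. The argument also covers zero-sum Markov games and the generative setting, and it lowers $S^9$ to $S^7$.

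## 1. Introduction

Jiang & Agarwal (2018) asked whether a long horizon $H$ makes reinforcement learning (RL) harder once the total reward is normalized. For time-homogeneous tabular models, the number of episodes need not depend on $H$ at all (Li et al., 2022; Zhang et al., 2022). Li & Yang (2023) established this under a weak normalization, *expected boundedness*, with leading term $S^2A/\epsilon^2$, and extended it to games.

Their proof has two layers. The first is imported from Zhang et al. (2022). It combines a comparison between different horizons, three structural lemmas on stationary policies, discounted planning, and an optimistic search for under-explored pairs. The second layer builds an auxiliary environment, analyzes another optimistic algorithm there, and boosts the success probability with a separate evaluation algorithm. Games need further algorithms.

This paper replaces both layers. Its contributions are the following.

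1. We prove a transfer lemma for optimal *non-stationary* policies (Lemma 6.7) by one submartingale inequality. It removes the need for stationary policies, discounting, horizon comparison and optimism.
2. We measure the quality of a dataset by a single hitting probability. Counting shows that exploration makes it small, and one backward induction shows that it controls the evaluation error of every policy.
3. We deduce the guarantees of Li & Yang for MDPs, games and generative models, with no added assumption and no loss in any parameter.

Li & Yang state their theorems for particular algorithms. We prove the same guarantees for a different polynomial-time algorithm, and changing the algorithm is part of the simplification.

*Table 1.* Episodes needed in MDPs. No bound depends on $H$.

| Paper | Total reward bounded | Online | Generative |
|---|---|---|---|
| Li et al. (2022) | almost surely | $(SA)^{O(S)}/\epsilon^5$ | $\tilde O(S^6A^4/\epsilon^3)$ |
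| Zhang et al. (2022) | almost surely | $\tilde O(S^9A^3/\epsilon^2)$ | – |
| Zhou et al. (2026) | almost surely | $\tilde O(SA/\epsilon^2+S^8A^3/\epsilon)$ | – |
| Li & Yang (2023) | in expectation | $\tilde O(S^2A/\epsilon^2+S^9A^3/\epsilon)$ | $\tilde O(S^2A/\epsilon^2)$ |
| This paper | in expectation | $\tilde O(S^2A/\epsilon^2+S^7A^3/\epsilon)$ | $\tilde O(S^2A/\epsilon^2)$ |

### 1.1. Related Work

**Tabular RL.** The principle that a planned policy either succeeds or discovers something new goes back to Kearns & Singh (2002). Exploring first and planning afterwards is the reward-free approach of Jin et al. (2020), and Ménard et al. (2021) drive such exploration by inverse counts. Estimating a probability from the waiting time for a fixed number of successes is the inverse sampling of Haldane (1945).

**Dependence on Horizon.** Li et al. (2022) work with quantiles of visit counts and evaluate all policies at once, and we use versions of both ideas. From Zhang et al. (2022) we take the plan of collecting initial samples to shorten the pigeonhole sum. We also take their idea of a reference model built from the transitions seen $\tilde\Theta(S^2)$ times. The variance step in Lemma 6.6 is a one-step form of the recursion in Section 6.2 of Li & Yang (2023).

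Zhou et al. (2026) obtain a better leading term, and a regret bound, using horizon truncation, discretized value functions and a specially designed bonus. They assume known, nonnegative, almost surely bounded rewards, so their theorem does not imply the one proved here.

**Relative Perturbations.** The closest predecessor of Lemma 6.7 is the multiplicative stability lemma of Zhang et al. (2022), which concerns stationary policies. Related bounds for infinite-horizon games appear in Solan (2003) and Chatterjee (2012). The closest proof technique is that of Zhou et al. (2026). They bound the total deviation of $V^*$ using its monotonicity in $h$ and the potential $\sum_u\min\{V_h^*(s),V_h^*(u)\}$. Our potential is an exponential variant of theirs.

**Two-player zero-sum Markov Game.** We plan by the backward recursion of Shapley (1953). Reward-free exploration has been applied to games before, with bounds that depend on $H$ (Bai & Jin, 2020; Liu et al., 2021).

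## 2. Preliminaries

**Notations.** We write $[H]=\{1,\dots,H\}$, $u_+=\max\{u,0\}$ and $u_-=(-u)_+$. We set $c/0=\infty$ for $c>0$. The map $\mathrm{clip}$ is the projection of $\mathbb R$ onto $[-1,1]$. For a distribution $p$ and a function $f$, the mean is $pf$ and the variance is $\mathbb V(p,f)=pf^2-(pf)^2$.

**Markov Decision Process (MDP).** The state and action sets $\mathcal S$ and $\mathcal A$ have sizes $S$ and $A$. Put $\mathcal X=\mathcal S\times\mathcal A$ and $D=|\mathcal X|$. Playing $x\in\mathcal X$ yields a random reward $R(x)\in[-1,1]$ and a next state with law $P_x$. Both laws are unknown and do not depend on the step. Let $r(x)=\mathbb ER(x)$ and $\bar r(x)=\mathbb E|R(x)|$.

An episode starts at $s_1=s_0$ and consists of $H$ transitions. We write $x_h=(s_h,a_h)$. A policy is a sequence of maps $\pi_h:\mathcal S\to\Delta(\mathcal A)$. Its values are given by $V^\pi_{H+1}=0$ and
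$$Q_h^\pi(x)=r(x)+P_xV_{h+1}^\pi,\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(s)}Q_h^\pi(s,a).$$
A policy $\hat\pi$ is $\epsilon$-optimal if $V_1^\pi(s_0)-V_1^{\hat\pi}(s_0)\le\epsilon$ for all $\pi$.

**Markov Game (MG).** A maximizing and a minimizing player choose actions from $\mathcal A$ and $\mathcal B$, where $|\mathcal B|=B$. The learner controls both during training. The notation above applies with the joint action set $\mathcal A\times\mathcal B$, so that $D=SAB$. A policy pair $(\hat\mu,\hat\nu)$ is an $\epsilon$-approximate Nash equilibrium if $V_1^{\mu,\hat\nu}(s_0)-V_1^{\hat\mu,\nu}(s_0)\le\epsilon$ for all $\mu,\nu$.

**Trajectory.** We use the standard representation of an environment by sample streams. Each $x$ has its own infinite i.i.d. sequence of (reward, next state) samples, and the $i$-th visit to $x$ reads the $i$-th entry. Independent runs use independent streams.

## 3. Reward Assumption

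A state is *$h$-reachable* if some policy occupies it at step $h$ with positive probability. Our only assumption is Assumption 3.3 of Li & Yang (2023).

**Assumption 3.1 (Expected Boundedness).** For every $h\in[H]$, every $h$-reachable $s$ and every policy $\pi$,
$$\mathbb E_\pi\Big[\sum_{t=h}^H\bar r(x_t)\,\Big|\,s_h=s\Big]\le1.$$

Hence $|V_h^\pi(s)|\le1$ at every $h$-reachable $s$. Changing $\pi_h(s)$ to a fixed action $a$ shows that $|Q_h^\pi(s,a)|\le1$ there as well.

## 4. Technical Overview

Suppose we hold $N(x)$ samples of each pair $x$. Imagine that each visit to $x$ sets off an alarm with probability $\theta/N(x)$, where $\theta\gtrsim S/\epsilon$. If no policy sets off the alarm with probability above $\epsilon$, the data evaluate every policy to accuracy $O(\epsilon)$. So we explore by repeatedly playing the policy most likely to set off the alarm. Three issues arise.

First, the kernel is unknown. We plan in a model that contains only the transitions seen $L\approx S^2$ times, whose probabilities are known to relative error $O(1/S)$. By the transfer lemma, the planned policy achieves half of its predicted alarm probability, provided that leaving the model also counts as a success. At most $SDL$ episodes can leave the model.

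Second, a count can double about $\log H$ times, and the usual pigeonhole argument pays for each doubling. A preliminary phase avoids this cost. It targets one pair at a time, with the *smallest* alarm rate that can still be set off with noticeable probability. This forces the planner to aim directly at the largest attainable number of visits. Afterwards only $\log_2\theta$ doublings per pair matter.

Third, a union bound over the possible sample sizes would bring $H$ back. We therefore explore twice, and let one run determine the sample size used in the other.

## 5. Algorithm

**Overview.** We may assume $\epsilon,\delta\in(0,1]$. The parameters are
$$\gamma=\frac{\epsilon}{1000},\qquad \iota=\log\frac{14SD}{\delta},\qquad L=\lceil48S^2\iota\rceil,$$
$$\theta_0=2SL,\qquad \theta_1=\frac{5S\iota}{\gamma},\qquad\theta=\theta_0+\theta_1.$$
All ties are broken by a fixed rule.

> **Algorithm 1** Learn
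>
> 1. Run Explore (Algorithm 2) twice, independently. Let $N^{(1)},N^{(2)}$ be the final visit counts, and put $n=\min\{N^{(1)},N^{(2)}\}$.
> 2. For each $x$, take the first $n(x)$ samples of $x$ from the run that visited it *more* often. Let $\tilde r(x)$ and $\tilde P_x$ be their empirical mean reward and next-state law. If $n(x)=0$, choose these arbitrarily.
> 3. Return the policy given by clipped planning in $(\tilde r,\tilde P)$.

### 5.1. Reward-Free Exploration

**Definition 5.1.** A *rate* is a function $b:\mathcal X\to[0,\infty]$. Let $U_1,\dots,U_H$ be i.i.d. uniform on $(0,1)$ and independent of the trajectory. The *$b$-alarm rings* if $U_h<b(x_h)$ for some $h$. Under a kernel $p$ and a policy $\pi$, this has probability
$$F_p^\pi(b)=1-\mathbb E_{p,\pi}\prod_{h=1}^H(1-b(x_h))_+.$$
We put $F_p(b)=\max_\pi F_p^\pi(b)$. The rate $\beta\mathbf 1_x$ equals $\beta$ at $x$ and $0$ elsewhere.

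Replacing $b$ by $\min\{b,1\}$ changes nothing. If $b\le\max_ib_i$ pointwise, the $b$-alarm rings only when some $b_i$-alarm does. Union bounds therefore give
$$b\le\max_i b_i\quad\Longrightarrow\quad F_p(b)\le\sum_iF_p(b_i),\tag{1}$$
$$\mathbb P(\text{the $b$-alarm rings}\mid\text{trajectory})\le\sum_{h=1}^Hb(x_h).\tag{2}$$

With $b$ capped at $1$, dynamic programming gives $F_p(b)=W_1(s_0)$, where $W_{H+1}=0$ and
$$W_h(s)=\max_a\big\{b(s,a)+(1-b(s,a))\,p_{s,a}W_{h+1}\big\}.\tag{3}$$
The deterministic policy attaining these maxima is called *greedy for $(p,b)$*.

**Reference Model.** Let $N(x)$ count the visits to $x$ so far in the current run. Let $T(x,s')$ be the position of the $L$-th occurrence of $s'$ in the stream of $x$. The transition $(x,s')$ is *known* if $T(x,s')\le N(x)$, in which case the learner has observed $T(x,s')$. Define
$$\hat P_x(s')\ \propto\ \frac{\mathbf 1\{(x,s')\text{ is known}\}}{T(x,s')}.$$
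If $x$ has no known transition, $\hat P_x$ is the point mass at $s_0$. We write $\hat F=F_{\hat P}$. Note that $\hat P$ changes only when a new transition becomes known.

To *play $b$* means to run the greedy policy for $(\hat P,b)$ for one episode, and then to update $N$ and $\hat P$.

> **Algorithm 2** Explore
>
> **Phase 1.** While some $x$ satisfies $\hat F\big(\frac{\theta_0}{N(x)}\mathbf 1_x\big)>\frac\gamma D$: pick such an $x$, find the largest integer $j$ with $\hat F\big(\frac{\theta_0}{j}\mathbf 1_x\big)>\frac\gamma D$, and play $\frac{\theta_0}{j}\mathbf 1_x$.
>
> **Phase 2.** While $\hat F(\theta/N)>10\gamma$: play $\theta/N$.

In Phase 1 the integer $\max\{N(x),1\}$ qualifies as $j$, and by (2) every qualifying integer is below $HD\theta_0/\gamma$. So $j$ exists, satisfies $j\ge N(x)$, and can be found by bisection.

### 5.2. Clipped Planning

For a policy $\pi$, set $\tilde V^\pi_{H+1}=0$ and
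$$\tilde Q_h^\pi(x)=\mathrm{clip}\big(\tilde r(x)+\tilde P_x\tilde V^\pi_{h+1}\big),\qquad\tilde V_h^\pi(s)=\mathbb E_{a\sim\pi_h(s)}\tilde Q_h^\pi(s,a).\tag{4}$$
The output $\hat\pi$ is built backwards from $h=H$, with $\hat\pi_h(s)$ maximizing $\tilde Q_h^{\hat\pi}(s,\cdot)$. The recursion (4) is monotone in $\tilde V_{h+1}^\pi$, so backward induction gives $\tilde V_h^{\hat\pi}\ge\tilde V_h^\pi$ for every $\pi$.

### 5.3. Algorithm for MG

Steps 1 and 2 of Algorithm 1 run on joint actions. In Step 3, $(\hat\mu_h(s),\hat\nu_h(s))$ is a mixed saddle point of the matrix $\tilde Q_h^{\hat\mu,\hat\nu}(s,\cdot,\cdot)$.

## 6. Theoretical Guarantee

**Theorem 6.1.** *Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy after at most*
$$K=O\left(\Big(\frac{S^2A}{\epsilon^2}+\frac{S^7A^3}{\epsilon}\Big)\,\iota\log\frac{S\iota}{\epsilon}\right)\tag{5}$$
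*episodes. The implied constant is absolute.*

*Remark 6.2.* The precise form of the main theorem of Li & Yang (their Theorem E.1) allows $(S^2A/\epsilon^2+S^9A^3/\epsilon)\log^2(2/\delta)\,\mathrm{polylog}(S,A,1/\epsilon)$ episodes. The bound (5) lies within this.

**Theorem 6.3.** *In a Markov game satisfying Assumption 3.1, with probability at least $1-\delta$, the algorithm of Section 5.3 returns an $\epsilon$-approximate Nash equilibrium, and the number of episodes obeys (5) with $AB$ in place of $A$.*

Theorem 6.3 is proved in Appendix C, and the generative setting is treated in Appendix D. All the results rest on three lemmas. The first is proved in Sections 6.1 and 6.2, and the other two in Appendix B.

**Lemma 6.4 (Exploration).** *With probability at least $1-3SDe^{-\iota}$, Explore stops within the bound (5), and its final counts satisfy $F_P(\theta/N)\le40\gamma$.*

**Lemma 6.5 (Estimation).** *Let $b=\theta_1/n$. With probability at least $1-8SDe^{-\iota}$, for all $x$ and all $f:\mathcal S\to[-1,1]$,*
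$$|\tilde r(x)-r(x)|+|(\tilde P_x-P_x)f|\le\gamma\big(\bar r(x)+\mathbb V(P_x,f)\big)+b(x).\tag{6}$$

**Lemma 6.6 (Simulation).** *Suppose that Assumption 3.1 holds and that a rate $b$ satisfies (6) for all $x$ and $f$. Then every policy $\pi$ satisfies*
$$|\tilde V_1^\pi(s_0)-V_1^\pi(s_0)|\le5F_P(b)+6\gamma.$$

*Proof of Theorem 6.1.* With probability at least $1-14SDe^{-\iota}=1-\delta$, the conclusion of Lemma 6.4 holds for both runs and that of Lemma 6.5 holds too. Since $\theta_1/n\le\max\{\theta/N^{(1)},\theta/N^{(2)}\}$, (1) gives $F_P(\theta_1/n)\le80\gamma$. Lemma 6.6 then yields
$$|\tilde V_1^\pi(s_0)-V_1^\pi(s_0)|\le406\gamma\le\epsilon/2\qquad\text{for all }\pi.\tag{7}$$
The policy $\hat\pi$ maximizes $\tilde V_1^\pi(s_0)$, so it is $\epsilon$-optimal. ∎

### 6.1. Reference Model

Let $\rho=1-\frac1{2S}$, so that $\rho^S\ge\frac12$. Call two kernels $p,p'$ *close* if for each $x$ there is $c_x>0$ such that
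$$\rho\,c_x\,p_x(s')\le p'_x(s')\le c_x\,p_x(s')\qquad\text{for all }s'.\tag{8}$$
This relation is symmetric, as one sees by replacing $c_x$ with $1/(\rho c_x)$.

**Lemma 6.7 (Transfer).** *If $p,p'$ are close and $\pi$ is greedy for $(p,b)$, then $F^\pi_{p'}(b)\ge\frac12F_p(b)$. In particular, $F_p(b)$ and $F_{p'}(b)$ are within a factor $2$ of each other.*

*Proof.* Cap $b$ at $1$. Represent the alarm by an extra absorbing state $\top$: under either kernel, $x$ leads to $\top$ with probability $b(x)$ and otherwise moves as before. Summing (8) over $s'$ gives $\rho c_x\le1\le c_x$, so the extended kernels still satisfy (8).

Let $W_h$ be as in (3), and put $W_h(\top)=1$. The recursion (3) applies the same monotone map at every step, and $W_H\ge W_{H+1}$. Hence $W_h\ge W_{h+1}$ for all $h$. For $u\in[0,1]$ define
$$\psi_h(u)=\int_0^u\rho^{\ell_h(t)}\,dt,\qquad \ell_h(t)=\#\{s\in\mathcal S:W_h(s)>t\}.$$
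Since $0\le\ell_{h+1}\le\ell_h\le S$,
$$u/2\le\psi_h(u)\le\psi_{h+1}(u)\le u.\tag{9}$$

We claim that $\psi_h(W_h(s_h))$ is a submartingale under $(p',\pi)$. At $\top$ this follows from (9). Now fix $s\in\mathcal S$, and put $x=(s,\pi_h(s))$, $v=W_h(s)$ and $\sigma=\rho^{\ell_h(v)}$. For $t\ge v$ the integrand is at least $\sigma$. For $t<v$ it is at most $\rho\sigma$, because $s$ itself is then also counted. Therefore
$$\psi_{h+1}(u)-\psi_h(v)\ge\psi_h(u)-\psi_h(v)\ge\sigma\big[(u-v)_+-\rho\,(u-v)_-\big].$$
Let $Z=W_{h+1}-v$, a function of the next state. Greediness means that $p_xZ=0$. By (8),
$$p'_x\big[\psi_{h+1}(W_{h+1})\big]-\psi_h(v)\ \ge\ \sigma\big(p'_xZ_+-\rho\,p'_xZ_-\big)\ \ge\ \sigma\rho c_x\big(p_xZ_+-p_xZ_-\big)=0.$$
This proves the claim. As $W_{H+1}$ is the indicator of $\top$, (9) gives
$$F_{p'}^\pi(b)\ge\mathbb E_{p',\pi}\,\psi_{H+1}\big(W_{H+1}(s_{H+1})\big)\ge\psi_1(W_1(s_0))\ge\tfrac12F_p(b).\qquad∎$$

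Call an episode *novel* if it contains a transition that was not known at its start.

**Lemma 6.8.** *There is an event $G$ of probability at least $1-2SDe^{-\iota}$ on which the following hold after any number of episodes of Explore.*

*(a) For every rate $b$, if $b$ is played next, then $\mathbb P(\text{novel, or the $b$-alarm rings}\mid\text{past})\ge\frac12\hat F(b)$.*

*(b) $F_P(t/N)\le4\hat F(t/N)$ for every $t\ge\theta_0$.*

The probability in (a) is conditional on the observed history only. We never condition on $G$.

*Proof.* Put $\eta=\frac1{4S}$. Let $G$ be the event that
$$(1-\eta)L\le P_x(s')\,T(x,s')\le(1+\eta)L\qquad\text{whenever }P_x(s')>0.$$
Since $\eta^2L/3\ge\iota$, Lemma A.2 and a union bound give the stated probability.

Fix a history arising on $G$. Let $q(x)$ be the $P_x$-probability of the transitions that are not known. Let $\bar P_x$ be $P_x$ conditioned on the known transitions, or the point mass at $s_0$ if there are none. We have two facts.

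- *The kernels $\hat P$ and $\bar P$ are close.* On known transitions, $\bar P_x(s')/\hat P_x(s')$ is proportional to $P_x(s')T(x,s')$, and $\frac{1-\eta}{1+\eta}\ge1-2\eta=\rho$.
- *We have $q\le\theta_0/N$.* A transition that is not known has $T(x,s')>N(x)$, and hence $P_x(s')\le2L/N(x)$.

The restriction of $P_x$ to known transitions is $(1-q(x))\bar P_x$. So for any $\pi$ and $b$, in the true environment,
$$\mathbb P_\pi(\text{not novel, and no alarm})=\mathbb E_{\bar P,\pi}\prod_{h=1}^H(1-q(x_h))\,(1-b(x_h))_+.$$
Using $1-u\le1-uv\le(1-u)+(1-v)$ for $u,v\in[0,1]$, we get
$$F_{\bar P}^\pi(b)\le\mathbb P_\pi(\text{novel, or the $b$-alarm rings})\le F^\pi_{\bar P}(b)+F^\pi_{\bar P}(q).$$
The left inequality and Lemma 6.7 give (a). The right inequality, the bound $q\le t/N$ and Lemma 6.7 give $F_P(t/N)\le2F_{\bar P}(t/N)\le4\hat F(t/N)$. ∎

### 6.2. Analysis for Explore

*Proof of Lemma 6.4.* On $G$, the stopping rule and Lemma 6.8(b) give $F_P(\theta/N)\le40\gamma$ at termination. It remains to count the episodes.

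Let $N_k$ be the counts before episode $k$, and put $\Delta_k=N_{k+1}-N_k$. Let $m$ be the counts at the end of Phase 1. In Phase 1, let $b_k$ be the rate played. In Phase 2, let
$$b_k(x)=\begin{cases}\theta/N_k(x)&\text{if }N_k(x)<\theta\,m(x),\\0&\text{otherwise.}\end{cases}$$
Define the *progress* of episode $k$ as
$$Y_k=\min\Big\{1,\ \mathbf 1\{\text{episode $k$ is novel}\}+\sum_xb_k(x)\Delta_k(x)\Big\},$$
with $Y_k=0$ after termination. Put $y_k=\mathbb E[Y_k\mid\text{past}]$. By (2), $y_k$ is at least the conditional probability that the episode is novel or the $b_k$-alarm rings.

**On $G$, each episode makes progress in expectation.** In Phase 1, Lemma 6.8(a) gives $y_k\ge\gamma/(2D)$.

When Phase 1 ends, its stopping rule and (1) give $\hat F(\theta_0/m)\le\gamma$. By Lemma 6.8(b),
$$F_P(1/m)\le F_P(\theta_0/m)\le4\gamma.$$
By Lemma 6.8(a), an episode of Phase 2 is novel or rings the $(\theta/N_k)$-alarm with probability at least $5\gamma$. Since $\theta/N_k\le\max\{b_k,1/m\}$, it follows that $y_k\ge5\gamma-4\gamma=\gamma$.

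**Total progress is bounded.** Consider any finite initial segment of the run. We bound $Y_k$ by the novelty indicator plus $\sum_x\min\{1,b_k(x)\Delta_k(x)\}$, and sum the parts separately.

- *Novel episodes.* Each contains one of the first $L$ occurrences of some transition. So there are at most $SDL$ of them.
- *Phase 1.* Group the episodes by the current set of known transitions and the target $x$. That set only grows, so there are at most $(SD+1)D$ groups. Within a group, $j$ is constant and every episode starts with $N_k(x)\le j$. The episodes of the group other than the last therefore visit $x$ at most $j$ times in total. So the group contributes at most $\theta_0+1$.
- *Phase 2.* Fix $x$. The episodes with $b_k(x)>0$ form an initial segment of the phase, in which $1\le m(x)\le N_k(x)<\theta m(x)$. Since $\min\{1,\theta u\}\le\theta\log_2(1+u)$ for $u\ge0$, episode $k$ contributes at most $\theta\log_2(N_{k+1}(x)/N_k(x))$. Over all these episodes but the last, this telescopes to at most $\theta\log_2\theta$. The last contributes at most $1$.

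Thus $\sum Y_k\le C_1$ during Phase 1, and $\sum Y_k\le C_1+C_2$ throughout, where
$$C_1=SDL+(SD+1)D(\theta_0+1),\qquad C_2=D(\theta\log_2\theta+1).$$

**Conclusion.** By Lemma A.3, with probability at least $1-e^{-\iota}$, every initial segment satisfies $\sum y_k\le2\sum Y_k+2\iota$. When this event and $G$ both occur, the two phases last at most
$$\frac{4D(C_1+\iota)}{\gamma}\qquad\text{and}\qquad\frac{2(C_1+C_2+\iota)}{\gamma}$$
episodes. Substituting $D=SA$, $C_1=O(S^6A^2\iota)$ and $\theta=O(S^3\iota+S\iota/\epsilon)$ gives (5). The failure probability is at most $(2SD+1)e^{-\iota}\le3SDe^{-\iota}$. ∎

## 7. Conclusion

Horizon-free learning under expected boundedness follows from one structural fact: optimal policies for hitting problems tolerate relative errors of order $1/S$, whatever the horizon. The rest of the proof is counting and Bernstein's inequality. We have not tried to optimize the term $S^7A^3/\epsilon$, and we make no claim about regret.

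## A. Technical Lemmas

The three lemmas in this appendix are standard.

**Lemma A.1 (Bernstein's inequality; see Boucheron et al., 2013, Chapter 2).** *Let $Z$ be a sum of independent centered variables, each at most $c$ in absolute value, with $\mathrm{Var}\,Z\le v$. Then for $t>0$,*
$$\mathbb P(Z\ge t)\le\exp\Big(-\frac{t^2}{2v+2ct/3}\Big).$$
*In particular, $|Z|\le\sqrt{2v\iota}+c\iota$ with probability at least $1-2e^{-\iota}$.*

**Lemma A.2.** *Let $T$ be the time of the $L$-th success in independent trials with success probability $p>0$. For $0<\eta\le\frac14$, we have $\mathbb P(|pT-L|>\eta L)\le2e^{-\eta^2L/3}$.*

*Proof.* If $pT>(1+\eta)L$, the first $\lfloor(1+\eta)L/p\rfloor$ trials contain at most $L-1$ successes, against a mean of at least $(1+\eta)L-1$. If $pT<(1-\eta)L$, the first $\lfloor(1-\eta)L/p\rfloor$ trials contain at least $L$ successes, against a mean of at most $(1-\eta)L$. Each case is a one-sided deviation of at least $\eta L$ in a sum with variance at most $(1+\eta)L$. Apply Lemma A.1, noting that $2(1+\eta)+2\eta/3\le3$. ∎

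**Lemma A.3.** *Let $Y_k\in[0,1]$ be adapted to $(\mathcal F_k)$, and let $y_k=\mathbb E[Y_k\mid\mathcal F_{k-1}]$. With probability at least $1-e^{-\iota}$, we have $\sum_{k\le K}y_k\le2\sum_{k\le K}Y_k+2\iota$ for all $K$.*

*Proof.* Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E[e^{-Y_k}\mid\mathcal F_{k-1}]\le e^{-y_k/2}$. So $\exp\sum_{k\le K}(y_k/2-Y_k)$ is a nonnegative supermartingale starting at $1$. By the inequality of Ville (1939), such a process ever reaches $e^\iota$ with probability at most $e^{-\iota}$. ∎

## B. Proofs for MDP (Theorem 6.1)

### B.1. Estimation

*Proof of Lemma 6.5.* The counts $N^{(1)}$ are a function of the streams of run 1, so they are independent of the streams of run 2, and vice versa. (For definiteness, give zero counts to a run that never stops.)

The sample used for $x$ is one of two candidates: the first $N^{(1)}(x)$ entries of its stream in run 2, or the first $N^{(2)}(x)$ entries of its stream in run 1. Each candidate is i.i.d. conditionally on its own size. Apply Lemma A.1 to both candidates, for the reward and for each next-state indicator, noting that $\mathrm{Var}\,R(x)\le\mathbb ER(x)^2\le\bar r(x)$.

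Outside an event of probability $4D(S+1)e^{-\iota}\le8SDe^{-\iota}$, every $x$ with $n=n(x)\ge1$ and every $s'$ then satisfy
$$|\tilde r(x)-r(x)|\le\sqrt{\frac{2\bar r(x)\iota}{n}}+\frac{2\iota}n,\qquad|\tilde P_x(s')-P_x(s')|\le\sqrt{\frac{2P_x(s')\iota}{n}}+\frac\iota n.$$
For $f:\mathcal S\to[-1,1]$, the Cauchy–Schwarz inequality gives
$$|(\tilde P_x-P_x)f|=|(\tilde P_x-P_x)(f-P_xf)|\le\sqrt{\frac{2S\iota\,\mathbb V(P_x,f)}{n}}+\frac{2S\iota}{n}.$$
Apply $\sqrt{2uv}\le\gamma u+v/(2\gamma)$ with $u=\bar r(x)$ and with $u=\mathbb V(P_x,f)$. The left side of (6) is then at most
$$\gamma\big(\bar r(x)+\mathbb V(P_x,f)\big)+\frac{(S+1)\iota}{n}\Big(\frac1{2\gamma}+2\Big),$$
and the last term is at most $\theta_1/n$. If $n(x)=0$, then $b(x)=\infty$ and (6) is trivial. ∎

### B.2. Simulation

*Proof of Lemma 6.6.* Cap $b$ at $1$. We will use (6) only where $b(x)<1$. Drop the superscript $\pi$ and define
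$$\Phi_h(s)=|\tilde V_h(s)-V_h(s)|+2\gamma\tilde V_h(s)^2.$$
Then $\Phi_{H+1}=0$, and $0\le\Phi_h\le3$ on $h$-reachable states. We claim that for $h$-reachable $s$ and $x=(s,a)$,
$$|\tilde Q_h(x)-Q_h(x)|+2\gamma\tilde Q_h(x)^2\le(1-b(x))P_x\Phi_{h+1}+5b(x)+6\gamma\bar r(x).\tag{10}$$

The left side is at most $3$, so we may assume $b(x)<1$. Put $f=\tilde V_{h+1}$, and let $e$ be the left side of (6). Since $Q_h(x)\in[-1,1]$, clipping cannot increase the distance to it. Hence
$$|\tilde Q_h(x)-Q_h(x)|\le e+P_x|f-V_{h+1}|.\tag{11}$$

Next, $|\tilde Q_h(x)|\le|P_xf|+\bar r(x)+e$ and $|\tilde Q_h(x)|+|P_xf|\le2$. So $\tilde Q_h(x)^2-(P_xf)^2\le2\bar r(x)+2e$, which gives
$$\mathbb V(P_x,f)\le P_xf^2-\tilde Q_h(x)^2+2\bar r(x)+2e.$$
Insert this into (6) and absorb the term $2\gamma e\le e/2$ on the left. The result is
$$e\le2\gamma\big(P_xf^2-\tilde Q_h(x)^2\big)+6\gamma\bar r(x)+2b(x).$$
Together with (11), this bounds the left side of (10) by $P_x\Phi_{h+1}+2b(x)+6\gamma\bar r(x)$. Every state in the support of $P_x$ is $(h+1)$-reachable, so $P_x\Phi_{h+1}\le3$, and (10) follows.

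By Jensen's inequality, $\Phi_h(s)$ is at most the average of the left side of (10) over $a\sim\pi_h(s)$. Iterating from $h=1$ gives
$$\Phi_1(s_0)\le\mathbb E_\pi\sum_{h=1}^H\Big(\prod_{t<h}(1-b(x_t))\Big)\big(5b(x_h)+6\gamma\bar r(x_h)\big)\le5F_P^\pi(b)+6\gamma.$$
The last step uses Assumption 3.1 and the identity $\sum_hb(x_h)\prod_{t<h}(1-b(x_t))=1-\prod_h(1-b(x_h))$. ∎

## C. Proofs for MG (Theorem 6.3)

*Proof of Theorem 6.3.* A policy pair is a policy of the MDP with action set $\mathcal A\times\mathcal B$, and the deterministic policies played by Explore are policy pairs. The proof of Theorem 6.1 therefore gives the episode bound, and gives (7) for all policy pairs.

The saddle-point property and the monotonicity of (4) give, by backward induction,
$$\tilde V_h^{\mu,\hat\nu}\le\tilde V_h^{\hat\mu,\hat\nu}\le\tilde V_h^{\hat\mu,\nu}\qquad\text{for all }\mu,\nu,h.$$
Applying (7) to the two outer terms yields $V_1^{\mu,\hat\nu}(s_0)-V_1^{\hat\mu,\nu}(s_0)\le\epsilon$. ∎

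## D. Proofs for Generative Setting

Here any $x$ can be sampled directly. As in Li & Yang (2023), a batch of $H$ samples counts as one episode.

**Theorem D.1.** *Under Assumption 3.1, with a generative model, $O(S^2A\iota/\epsilon^2)$ episodes suffice to find an $\epsilon$-optimal policy with probability at least $1-\delta$. In a game, $O(S^2AB\iota/\epsilon^2)$ episodes suffice for an $\epsilon$-approximate Nash equilibrium.*

*Proof.* Draw $n=H\lceil\theta_1/\gamma\rceil$ samples of every $x$. This costs $D\lceil\theta_1/\gamma\rceil=O(SD\iota/\epsilon^2)$ episodes. The proof of Lemma 6.5 applies to this fixed sample size, and (2) gives $F_P(\theta_1/n)\le H\theta_1/n\le\gamma$. Lemma 6.6 then gives (7), and clipped planning finishes the proof as before. ∎
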